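# Upper bounds for the storage capacity of Hopfield models with weights

Claude

*Autonomous unpublished manuscript*

## Summary

Upgang showed that a Hopfield model with weights stores at least $\min_i W_i/(c\log N)$ patterns, where $W_i$ is the effective number of neighbours of neuron $i$. We prove converse results for i.i.d. uniform patterns at every temperature. Retrieval errors are allowed. A retrieval state is a Gibbs state which is either selected by a cue or protected by an extensive free energy barrier in the overlap.

For arbitrary symmetric non-negative weights, retrieval with error probability at most $\rho<1/4$ at every neuron forces $M\le 1+9W_i/(1-4\rho)^2$ for each neuron $i$ which does not receive the cue.

On any sequence of graphs with maximal degree $K\to\infty$ and weights of order $1/K$, the memory is lost completely if $M/K\to\alpha>3$: no positive overlap survives.

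For the standard Hopfield model we prove that no barrier exists, at any positive overlap, if $M/N\to\alpha\ge 0.14$. The value predicted by Amit, Gutfreund and Sompolinsky is $0.138$. We do not prove matching lower bounds.

## 1. Introduction to the Hopfield model with weights

The Hopfield model [Hop82] keeps $M\ge2$ patterns $\xi^1,\dots,\xi^M\in\{-1,1\}^N$ in the couplings between $N$ neurons. We choose the patterns independently and uniformly at random. Given weights $w_{ij}=w_{ji}\ge0$ with $w_{ii}=0$, the energy of a configuration $\sigma$ and its overlaps are

$$H(\sigma)=-\frac12\sum_{i,j}w_{ij}\sigma_i\sigma_j\sum_{\mu=1}^M\xi_i^\mu\xi_j^\mu,\qquad m^\mu(\sigma)=\frac1N\sum_i\xi_i^\mu\sigma_i .$$

The standard model has $w_{ij}=1/N$ for $i\neq j$. We set

$$d_i=\sum_jw_{ij},\qquad W_i=\frac{d_i^2}{\sum_jw_{ij}^2}.$$

For a perfect retrieval, the capacity of the standard model has order $N/\log N$ [McE+87; Bov99]. Lower bounds on graphs are proved in [BG92; KP93; LV15]. Upgang [Upg19, Theorem 4.2] obtained the lower bound $\min_iW_i/(c\log N)$ for arbitrary weights. This leaves open whether $W_i$ really limits the network, in particular when errors are tolerated.

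With errors, Newman [New88] proved that the standard model has energy barriers around $\alpha N$ patterns for $\alpha\le0.056$. Loukianova [Lou97] and Talagrand [Tal98] reached $0.071$ and $0.08$, and [FST01] obtains stable states near the patterns for $\alpha\le0.113$. The replica method predicts that the barrier disappears at $0.1379$ [AGS87], or at $0.1382$ with replica symmetry breaking [SK94]. Stojnic [Sto24] finds the same numbers by evaluating the first levels of lifted random duality theory. On sparse graphs of degree $K$, the predicted capacity depends on the short cycles [CG88], and it equals $K$ for strong random dilution [WS91].

Much less is proved in the opposite direction. Loukianova [Lou97] bounds the retrieval error from below, but this leaves room for a large overlap at every load. A variational formula for the unconstrained free energy of the standard model was found recently in [ABC+26]; we do not use it. We know of no earlier proof of a finite upper bound that holds for every tolerated error, even in the standard model.

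Chapter 2 treats arbitrary weights (Theorem 2.2), Chapter 3 arbitrary graphs (Theorem 3.4), and Chapter 4 the standard model (Theorem 4.1).

### 1.1. Storage capacity for a retrieval with errors

For an interval $I$ and $\beta\in(0,\infty)$ let

$$f^\mu(I)=-\frac1{\beta N}\log\sum_{\sigma:\,m^\mu(\sigma)\in I}e^{-\beta H(\sigma)} .$$

For $\beta=\infty$, let $f^\mu(I)$ be the minimum of $H/N$ over the same set.

**Definition 1.1**
Let $0<\varepsilon\le r\le1$. The pattern $\xi^\mu$ is *$(r,\varepsilon)$-stored* if $f^\mu([r-\varepsilon,r])\ge f^\mu([r,1])+\varepsilon$.

The numbers $r$ and $\varepsilon$ may be arbitrarily small, but they do not depend on $N$. Definition 1.1 describes the metastable states of [AGS87]. In the standard model, an extensive barrier in Newman's sense implies it for $\beta=\infty$. Indeed, with high probability a change of $\delta N$ spins changes $H$ by at most $C\sqrt\delta N$, so a barrier on a sphere extends to a shell.

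We concentrate on $\xi^1$ and change variables. Let $n=M-1$ and

$$\tau_j=\xi_j^1\sigma_j,\qquad x_j=(\xi_j^1\xi_j^\mu)_{\mu\ge2}\in\{-1,1\}^n,\qquad m=\frac1N\sum_j\tau_j .$$

The vectors $x_j$ are independent and uniform. Signal and noise at neuron $i$ are described by

$$h_i=\sum_jw_{ij}\tau_j,\qquad u_i=\sum_jw_{ij}\tau_jx_j\in\mathbb R^n,\qquad U_i=\max_\tau|u_i| .$$

The terms of $-H$ which involve neuron $i$ add up to

$$\tau_i(h_i+x_i\cdot u_i). \tag{1.1}$$

We write $\|\cdot\|_p$ for the $L^p$-norm with respect to the patterns, $|\cdot|_\infty$ for the maximum norm on $\mathbb R^n$, and $\tau^{(i)}$ for $\tau$ with the $i$-th spin flipped.

On a lattice, retrieval states are selected by boundary conditions rather than by extensive barriers. The next definition covers both cases.

**Definition 1.2**
A *cue* is a deterministic function $\Psi:\{-1,1\}^N\to[-\infty,\infty)$ which is not identically $-\infty$. For $\beta<\infty$, let $\langle\cdot\rangle$ be the Gibbs average with weights $e^{\beta G(\tau)}$, where $G=-H+\Psi(\tau)$. The force of the cue on neuron $i$ is

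$$\delta_i=\big\|\langle|\Psi(\tau)-\Psi(\tau^{(i)})|\rangle\big\|_2 .$$

A sequence of cues is *weak* if $\max_{i\notin B}\delta_i\to0$ for some sets $B$ of $o(N)$ neurons.

Clamping $o(N)$ neurons to the pattern is a weak cue, and so is a vanishing external field in the direction of the pattern.

In all asymptotic statements we assume that, for some constant $C_0$ and all $i$,

$$d_i\le1,\qquad M\sum_jw_{ij}^2\le C_0,\qquad M\le C_0N. \tag{1.2}$$

The first condition is a normalization. The other two say that the load is at most linear.

**Lemma 1.3**
Assume eq. (1.2) and fix $r,\varepsilon$ and an inverse temperature in $(0,\infty]$. Suppose that the probability that some pattern is $(r,\varepsilon)$-stored does not tend to zero. Then there are $\beta,L,c\in(0,\infty)$ such that, along a subsequence, the cue

$$\Psi=-LN\,(r-\varepsilon/2-m)_+$$

satisfies $\langle\mathbb 1_{\{m<r\}}\rangle\le e^{-cN}$ with probability tending to one. In particular, $\max_i\delta_i\to0$.

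*Proof.* A barrier of height $\varepsilon$ at zero temperature gives a barrier of height $\varepsilon/2$ at $\beta=2\log2/\varepsilon$. So we may assume that $\beta<\infty$ and that the height is $\varepsilon/2$.

By Jensen's inequality, flipping $x_i^\mu$ lowers $-Nf^1(I)$ by at most twice the constrained Gibbs average of $|u_i^\mu|$. These bounds are at most $2$, and their squares sum to at most $4\sum_iU_i^2$. Lemma A.1 gives $\|f^1(I)-\mathbb Ef^1(I)\|_4\le CN^{-1/2}$. Hence, by a union bound, all $f^\mu(I)$ are simultaneously within $o(1)$ of their common mean with probability tending to one.

It follows that, along a subsequence, $f^1([r-\varepsilon,r])\ge f^1([r,1])+\varepsilon/4$ with probability tending to one. This controls the mass of the shell. Since $\max|H|\le CN$ with high probability, the mass of $\{m<r-\varepsilon\}$ is at most $2^Ne^{2\beta CN-\beta LN\varepsilon/2}$, which is exponentially small for large $L$. Finally, $|\Psi(\tau)-\Psi(\tau^{(i)})|\le2L\,\mathbb 1_{\{m<r\}}$ for large $N$. □

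## 2. Hopfield model with arbitrary weights

### 2.1. A stationary flip process

We let the patterns at one neuron evolve by a Markov chain which preserves their law. On average the chain cannot increase the log-partition function. It is designed so that it would do so if too many patterns were stored. Chains of this type are known as lifted or zig-zag samplers [DHN00; BR17].

**Lemma 2.1**
Let $\beta<\infty$ and $\delta_i<\infty$. Let $a\in\mathbb R^n$ be a function of $(x_j)_{j\ne i}$, put $y=a\cdot x_i$, and let $\ell$ be an even function with $\ell(y)\ge|y|$. Then

$$\mathbb E\langle\tau_i\,a\cdot u_i\rangle\le\mathbb E\big[(y+\ell(y))\langle\tau_ih_i\rangle\big]+R_i(a)+\delta_i\|\ell(y)\|_2, \tag{2.1}$$

where $R_i(a)=\mathbb E\sum_\mu|a^\mu|\,x_i^\mu\langle\tau_iu_i^\mu\rangle$. Moreover,

$$\mathbb E\langle\tau_im\rangle\le\big(\beta\,\mathbb E\langle\tau_ih_i\rangle+\beta\delta_i/2\big)^{1/2}+1/N. \tag{2.2}$$

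*Proof.* Condition on $(x_j)_{j\ne i}$. Let the coordinate $x_i^\mu$ flip at rate $(|a^\mu|-a^\mu x_i^\mu)/2$, and let the whole vector jump from $x_i$ to $-x_i$ at rate $(y+\ell(y))/2$. At every state, the total outgoing rate minus the total incoming rate equals

$$-\sum_\mu a^\mu x_i^\mu+y=0 .$$

Thus the uniform law is stationary, and the generator $\mathcal L$ satisfies $\mathbb E\,\mathcal LF=0$ for $F=\beta^{-1}\log\sum_\tau e^{\beta G}$.

By eq. (1.1) and Jensen's inequality, a flip of $x_i^\mu$ changes $F$ by at least $-2x_i^\mu\langle\tau_iu_i^\mu\rangle$.

For the other move, let $\nu$ be the Gibbs measure, and let $\nu'$ be the image under $\tau\mapsto\tau^{(i)}$ of the Gibbs measure with $-x_i$ in place of $x_i$. Reversing both $\tau_i$ and $x_i$ leaves the noise term in eq. (1.1) unchanged. Therefore the relative entropy is

$$0\le D(\nu\|\nu')=\beta\Big(F(-x_i)-F(x_i)+2\langle\tau_ih_i\rangle+\langle\Psi(\tau)-\Psi(\tau^{(i)})\rangle\Big). \tag{2.3}$$

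Inserting the two lower bounds on the increments of $F$ into $\mathbb E\,\mathcal LF=0$ gives eq. (2.1).

The expectation of eq. (2.3) is at most $2\beta\,\mathbb E\langle\tau_ih_i\rangle+\beta\delta_i$. The function $X=\tau_im-1/N$ is bounded by one and odd in $\tau_i$, so $\mathbb E\nu'(X)=-\mathbb E\nu(X)$. Pinsker's inequality gives $2\,\mathbb E\nu(X)\le(2\,\mathbb ED(\nu\|\nu'))^{1/2}$, which is eq. (2.2). □

### 2.2. Main result for arbitrary weights

**Theorem 2.2**

(1) For all $N$, $M$, $\beta<\infty$, all weights and all cues, the correlations $C_{ij}=\mathbb E\langle\tau_i\tau_j\rangle$ satisfy

$$\Big(\sum_jw_{ij}^2C_{ij}^2\Big)^{1/2}\le\frac{3d_i+\delta_i}{\sqrt{M-1}}\qquad\text{for every } i.$$

(2) Suppose that $\mathbb E\langle\mathbb 1_{\{\sigma_j\ne\xi_j^1\}}\rangle\le\rho<1/4$ for all $j$. Then every neuron $i$ with $d_i>0$ on which the cue does not depend satisfies

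$$M\le1+\frac{9\,W_i}{(1-4\rho)^2}.$$

(3) Let $d_i=1$ and $W_i=W$ for all $i$, and let $(M-1)/W\to\alpha<\infty$. If $r>1/2$ and $\alpha>9/(2r-1)^2$, then for every $\beta\in(0,\infty]$ and every $\varepsilon$ the probability that some pattern is $(r,\varepsilon)$-stored tends to zero.

*Proof.* (1) Use eq. (2.1) with $\ell(y)=|y|$ and $a=\sum_jb_jx_j$, where $b_j=w_{ij}C_{ij}$. Then $\mathbb E|a|^2=\mathbb Ey^2=n|b|^2$ and

$$a\cdot u_i=\sum_jw_{ij}\tau_j\Big(nb_j+x_j\cdot\sum_{k\ne j}b_kx_k\Big).$$

The last scalar product has $L^2$-norm at most $\sqrt n|b|$. So the left side of eq. (2.1) is at least $n|b|^2-d_i\sqrt n|b|$.

On the right side, the first term is at most $d_i\,\mathbb E|y|\le d_i\sqrt n|b|$. Since $x_i$ is independent of $a$ and $x_j$,

$$R_i(a)\le\sum_jw_{ij}\,\mathbb E\Big|\sum_\mu|a^\mu|x_i^\mu x_j^\mu\Big|\le d_i\sqrt n|b| .$$

Together we obtain $n|b|^2\le(3d_i+\delta_i)\sqrt n|b|$, as claimed.

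(2) The inequality $\tau_i\tau_j\ge\tau_i+\tau_j-1$ gives $C_{ij}\ge1-4\rho$. Now apply (1) with $\delta_i=0$.

(3) Condition (1.2) holds because $1\le W\le N$. If the claim fails, take the cue of Lemma 1.3. The matrix $P_{ij}=Ww_{ij}^2$ is doubly stochastic. Hence the inequality used in (2), the Cauchy–Schwarz inequality and (1) give

$$2r-1-o(1)\le\frac1N\sum_{i,j}P_{ij}C_{ij}\le\frac{3}{\sqrt\alpha}+o(1),$$

a contradiction. □

## 3. Hopfield model on a graph

Theorem 2.2 does not exclude small overlaps. To do so, we stop estimating the error terms in eq. (2.1) and cancel them by a further flip process, then repeat. The vectors needed for this are related to the iterations in [Bol14; BM11; CT21]. We prove directly what we use.

### 3.1. Results about cavity vectors

In this section $K\to\infty$ and $n/K\to\alpha\in(0,\infty)$. Let $\mathbb E_j$ be the average over $x_j$. Let $\Delta_jX$ be the difference between $X$ and the variable obtained by replacing $x_j$ with an independent copy. Note that $\|X-\mathbb E_jX\|_p\le\|\Delta_jX\|_p$. All constants and error terms below are uniform in the neuron indices.

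**Definition 3.1**
A real or $\mathbb R^n$-valued function $X$ of $x_1,\dots,x_N$ is *smooth* if for every $p<\infty$ and all $k\ne l$

$$\|X\|_p\le C_p,\qquad\|\Delta_kX\|_p\le C_pK^{-1/2},\qquad\|\Delta_k\Delta_lX\|_p\le C_pK^{-1}.$$

It is *smooth off $j$* if this holds for $k,l\ne j$.

Linear combinations and the operators $\mathbb E_j$ preserve smoothness. If $a$ is a smooth vector, then $y=x_j\cdot\mathbb E_ja$ is smooth off $j$ by Khintchine's inequality. The same holds for $\zeta(y)$ if $\zeta'$ and $\zeta''$ are bounded, because

$$|\Delta_k\Delta_l\zeta(y)|\le\sup|\zeta'|\,|\Delta_k\Delta_ly|+\sup|\zeta''|\,|\Delta_ky|\,|\Delta_ly| .$$

**Lemma 3.2**
Let $|J|\le2K$ and let $p$ be even. Suppose that real variables $T_j$, $j\in J$, satisfy $\mathbb E_jT_j=0$, $\|T_j\|_p\le CK^{-1}$, and $\|\Delta_kT_j\|_p\le CK^{-3/2}$ for $k\in J\setminus\{j\}$. Then $\|\sum_jT_j\|_p=O(K^{-1/4})$.

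*Proof.* Let $S=\sum_jT_j$ and $S_j=S-\Delta_jS$. Then $S_j$ does not depend on $x_j$, and $\|\Delta_jS\|_p=O(K^{-1/2})$. By Hölder's inequality,

$$\mathbb ES^p=\sum_j\mathbb E\,T_j\big(S^{p-1}-S_j^{p-1}\big)\le2p\sum_j\|T_j\|_p\|\Delta_jS\|_p\|S\|_p^{p-2}=O(K^{-1/2})\,\|S\|_p^{p-2}.\qquad\square$$

**Lemma 3.3**
Let $|J|\le2K$, and for $j\in J$ let $b_j$ be real and smooth off $j$. Define

$$A=A[b]=\frac1n\sum_{j\in J}(1-\mathbb E_j)(b_jx_j).$$

(1) $A$ is smooth.

(2) $\|z\cdot A\|_p=O(K^{-1/4})$ uniformly in deterministic unit vectors $z$, and $|A|_\infty\to0$ in every $L^p$.

(3) For $l\in J$, $\;x_l\cdot A=x_l\cdot\mathbb E_lA+b_l+o(1)$ in $L^2$.

(4) $|A|^2=\frac1n\sum_jb_j^2+o(1)$ in $L^1$.

*Proof.* (1) The matrix with rows $x_j$, $j\in J$, has operator norm $O(\sqrt K)$ in every $L^p$. Also $|\mathbb E_j(b_jx_j)|^2\le\mathbb E_jb_j^2$ by Bessel's inequality. Hence $\|A[b]\|_p\le C_p\max_j\|b_j\|_{2p}$ for arbitrary random coefficients.

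For $j\ne k,l$, the operators $\Delta_k$ and $\Delta_l$ act only on $b_j$, so this estimate handles those summands. The summand $j=k$ contributes $O(K^{-1/2})$ to $\Delta_kA$. The summands $j=k,l$ contribute $O(K^{-1})$ to $\Delta_k\Delta_lA$.

(2) Apply Lemma 3.2 to $T_j=n^{-1}(1-\mathbb E_j)(b_j\,z\cdot x_j)$. For $p>4$, the maximum of the $n$ coordinates then has $L^p$-norm $O(n^{1/p}K^{-1/4})=o(1)$.

(3) We have

$$x_l\cdot(A-\mathbb E_lA)=b_l-\frac1n\,x_l\cdot\mathbb E_l(b_lx_l)+\sum_{j\ne l}\frac1n(1-\mathbb E_j)\big[(x_l\cdot x_j)(1-\mathbb E_l)b_j\big].$$

The second term is $O(K^{-1/2})$. Since $\|x_l\cdot x_j\|_p=O(\sqrt K)$, the bounds on the first and second differences of $b_j$ show that Lemma 3.2 applies to the sum.

(4) Write

$$|A|^2=\frac1n\sum_j(1-\mathbb E_j)\big(b_j\,x_j\cdot\mathbb E_jA\big)+\frac1n\sum_j(A-\mathbb E_jA)\cdot\big(b_jx_j-\mathbb E_j(b_jx_j)\big).$$

The first sum tends to zero by Lemma 3.2. In the second sum, use (3) and $\|A-\mathbb E_jA\|_2=O(K^{-1/2})$. □

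### 3.2. Main result for graphs

**Theorem 3.4**
Let $\mathcal G_N$ be graphs on the $N$ neurons with maximal degree $K\to\infty$. Let the weights vanish off the edges and satisfy eq. (1.2), and let $M/K\to\alpha<\infty$. Assume that $\alpha>3$, or that $\mathcal G_N$ is complete and $\alpha>1$.

(1) For every $\beta<\infty$ and every weak sequence of cues, $\mathbb E\langle m^2\rangle\to0$.

(2) For every $\beta\in(0,\infty]$ and all $r,\varepsilon$, the probability that some pattern is $(r,\varepsilon)$-stored tends to zero.

*Proof.* By Lemma 1.3 it suffices to prove (1). Call an array $b=(b_{ij})$ *admissible* if it vanishes off the edges and each $b_{ij}$ is smooth off $j$ and does not depend on $x_i$. Set

$$\mathcal D(b)=\frac1N\sum_{i,j}w_{ij}\,\mathbb E\big[b_{ij}\langle\tau_i\tau_j\rangle\big].$$

Fix $\eta>0$ and let $\ell(y)=(y^2+\eta^2)^{1/2}$. For an admissible $b$ let $a_i=A[(b_{ij})_{j\sim i}]$, which does not depend on $x_i$. On the edges define

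$$b'_{ij}=\ell(x_j\cdot\mathbb E_ia_j)+x_j\cdot(\mathbb E_ia_j-\mathbb E_ja_i). \tag{3.1}$$

By Lemma 3.3(1), $b'$ is admissible.

**Step 1: $\mathcal D(b)\le\mathcal D(b')+o(1)$.** We first show that $R_i(a_i)\to0$. Let $x_i^\mu$ vary in $[-1,1]$. The derivative of $\langle\tau_iu_i^\mu\rangle$ lies between $0$ and $\beta\langle(u_i^\mu)^2\rangle$. As $|u_i^\mu|\le1$, the Gibbs probabilities change by a factor of at most $e^{4\beta}$. Therefore

$$0\le R_i(a_i)\le\beta e^{4\beta}\,\mathbb E\big[|a_i|_\infty U_i^2\big]\to0$$

by Lemmas 3.3(2) and A.1.

With $y_i=x_i\cdot a_i$, eq. (2.1) now gives

$$\sum_jw_{ij}\,\mathbb E\big[(x_j\cdot a_i-y_i-\ell(y_i))\langle\tau_i\tau_j\rangle\big]\le o(1)$$

for every $i$ outside the exceptional set $B$. For $i\in B$ the left side is bounded.

We average over all $i$. By the symmetry of the weights, we may then replace $y_i+\ell(y_i)$ with $y_j+\ell(y_j)$. In $L^2$ we have

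$$y_j=x_j\cdot\mathbb E_ia_j+o(1),\qquad x_j\cdot a_i=b_{ij}+x_j\cdot\mathbb E_ja_i+o(1),$$

the latter by Lemma 3.3(3). Thus $x_j\cdot a_i-y_j-\ell(y_j)=b_{ij}-b'_{ij}+o(1)$, which proves the step.

**Step 2: the map $b\mapsto b'$ contracts.** Suppose that, up to $o(1)$, we have $\mathbb Eb_{ij}^2\le S$ on all edges, and $\mathbb E(b_{ik}-b_{jk})^2\le2S$ whenever $k$ is a common neighbour of $i$ and $j$. Apply Lemma 3.3(4) to $a_i$ and to $a_i-a_j=A[(b_{ik}-b_{jk})_k]$. For all $i,j$ this gives

$$\mathbb E|a_i|^2\le S/\alpha+o(1),\qquad\mathbb E|a_i-a_j|^2\le2S/\alpha+o(1).$$

The two terms in eq. (3.1) are orthogonal, because the first is even in $x_j$ and the second is odd. Hence

$$\mathbb E(b'_{ij})^2\le\eta^2+\mathbb E|a_j|^2+\mathbb E|a_i-a_j|^2 .$$

Furthermore, $b'_{ik}-b'_{jk}=x_k\cdot\mathbb E_k(a_j-a_i)+o(1)$ in $L^2$. So $b'$ satisfies both hypotheses with $S'=\eta^2+3S/\alpha$.

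On the complete graph, the same computation preserves the stronger property $\mathbb E(b_{ik}-b_{jk})^2=o(1)$. This property gives $\mathbb E|a_i-a_j|^2=o(1)$ and therefore $S'=\eta^2+S/\alpha$.

**Step 3: iteration.** Start with $b_{ij}=1$ on the edges and $S=1$, and iterate a fixed number $k$ of times. Since $d_i\le1$, we obtain

$$\limsup_{N\to\infty}\frac1N\sum_i\mathbb E\langle\tau_ih_i\rangle\le\sqrt{S^{(k)}} .$$

The right side tends to zero as $k\to\infty$ and then $\eta\to0$. Average eq. (2.2) over $i\notin B$ and use the concavity of the square root. This gives $\mathbb E\langle m^2\rangle\to0$. □

## 4. The standard Hopfield model

Let $g$ be a standard normal variable and define

$$c_*=\sup_{\theta>0,\;z\ge0}\mathbb E\Big[\big(\tfrac1\theta-g\big)\operatorname{sgn}(\theta+g)\;\Big|\;|\theta+g|>z\Big]. \tag{4.1}$$

If the supremum is restricted to $z=0$, its square is exactly the replica symmetric capacity $0.1379\ldots$ of [AGS87]. Lemma A.2 shows that $c_*^2<0.14$.

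**Theorem 4.1**
Let $w_{ij}=1/N$ for $i\ne j$, and let $M/N\to\alpha\in(c_*^2,\infty)$. For every $\beta\in(0,\infty]$ and all $r,\varepsilon$, the probability that some pattern is $(r,\varepsilon)$-stored tends to zero. In particular, this holds for all $\alpha\ge0.14$.

The idea is the following. Suppose that a retrieval state is correlated with a test vector of unit size. Then we construct another test vector whose correlation is larger by a factor close to $\sqrt\alpha/c_*$. Correlations are bounded by one, so this cannot go on.

*Proof.* Suppose that the claim fails, and take $\beta$, $\Psi$ and the subsequence from Lemma 1.3. With $u=N^{-1}\sum_j\tau_jx_j$ we have, up to a constant,

$$G=\tfrac N2\big(m^2+|u|^2\big)+\Psi .$$

By Lemma A.1, $\max_\tau|u|$ has bounded moments and is bounded with high probability.

**Step 1: a finite family of directions.** Write $\sqrt\alpha/c_*=1+2\eta$ with $\eta>0$, and choose $k$ with $r(1+\eta)^k>1$. Choose a finite set $\mathcal Z$ of bounded functions $\zeta$, with bounded $\zeta',\zeta''$ and $\mathbb E\zeta(g)^2=1$, such that

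$$\min_{\zeta\in\mathcal Z}\mathbb E|\zeta(g)-\operatorname{sgn}(\theta+g)|\le\eta r\qquad\text{for all }\theta>0. \tag{4.2}$$

This is possible because these sign functions form a totally bounded set of unit vectors in Gaussian $L^2$.

We use Section 3.1 with $K=N$ and build a tree of vectors $a=\sqrt\alpha\,A[b^a]$ of depth $k$. The root has $b_j^a=1$. Each vector $a$ has one child for every $\zeta\in\mathcal Z$, with coefficients $\zeta(x_j\cdot\mathbb E_ja)$.

All these vectors are smooth and invariant under permutations of the neurons. Let $e=n^{-1/2}(1,\dots,1)$. In probability,

$$|a|_\infty\to0,\qquad a\cdot e\to0,\qquad|a|\to1. \tag{4.3}$$

The first two limits are Lemma 3.3(2). The third follows by induction from Lemma 3.3(4). Indeed, Lemma 3.2 allows us to replace $b_j^2$ with $\mathbb E_jb_j^2$, and the latter tends to $\mathbb E\zeta(g)^2=1$ by Lindeberg's theorem and eq. (4.3) for the parent.

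Let $\mathcal A$ consist of $e$ and the vectors of the tree.

**Step 2: a perturbation.** We use the usual perturbation method of spin glass theory (see [Tal03]). Let $O$ run through the observables $m$ and $a\cdot u$, $a\in\mathcal A$. From now on $\langle\cdot\rangle$ refers to

$$\widetilde G=G+tN\,e\cdot u+N^{1/4}\sum_O\lambda_OO,\qquad\lambda_O\in[0,1].$$

We fix $t>0$ so small that the mass of $\{m<r\}$ remains exponentially small with high probability.

We have $\partial_{\lambda_O}\langle O\rangle=\beta N^{1/4}\langle(O-\langle O\rangle)^2\rangle$. Integrating over $\lambda$, we find deterministic values $\lambda_O=\lambda_O(N)$ with

$$\mathbb E\langle(O-\langle O\rangle)^2\rangle\to0\qquad\text{for all }O. \tag{4.4}$$

Let $F_t=\beta^{-1}\log\sum_\tau e^{\beta(G+tNe\cdot u)}$. Reversing all $x_j$ shows that $F_t$ and $F_{-t}$ have the same law. Both have variance $O(N)$, as in Lemma 1.3. The $\lambda$-terms are $O(N^{1/4})$, so convexity in $t$ gives

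$$\langle e\cdot u\rangle\ge\frac{F_t-F_{-t}}{2tN}-o(1)=-o(1)\qquad\text{in probability.} \tag{4.5}$$

**Step 3: removing one neuron.** Let $m'$ and $u'$ be $m$ and $u$ without the summand $j=1$. Put $a'=\mathbb E_1a$ and $v=u'+te$. The observables $O'$, namely $m'$ and $a'\cdot u'$, satisfy $\max_\tau|O-O'|=O(N^{-1/2})$ in probability.

Let $G_0$ be $\widetilde G$ with $m,u,a$ replaced by $m',u',a'$. Let $\langle\cdot\rangle_0$ be its Gibbs average over $\tau_2,\dots,\tau_N$. This average does not depend on $x_1$.

Up to a constant, $\widetilde G$ differs from

$$G_0+\tau_1Y,\qquad Y=m'+x_1\cdot v,$$

by $o(1)$ on $\{m\ge r\}$ and by at most $L+o(1)$ elsewhere. The total variation distance of the two Gibbs measures therefore tends to zero in probability.

Under the second measure, the law of $\tau_2,\dots,\tau_N$ has density at least $1/\langle\cosh\beta Y\rangle_0$ with respect to $\langle\cdot\rangle_0$. The denominator is tight, because $\mathbb E_1\cosh\beta Y\le e^{\beta+\beta^2|v|^2/2}$. Hence eq. (4.4) implies that, in probability,

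$$\langle O'\rangle_0-\langle O\rangle\to0,\qquad\big\langle|O'-\langle O'\rangle_0|\big\rangle_0\to0. \tag{4.6}$$

For a function $Y$ of $\tau_2,\dots,\tau_N$ write $\mathcal T(Y)=\langle\sinh\beta Y\rangle_0/\langle\cosh\beta Y\rangle_0$. Since the denominator is at least one,

$$|\mathcal T(Y)-\mathcal T(\widetilde Y)|\le2\beta\big\langle|Y-\widetilde Y|(\cosh\beta Y+\cosh\beta\widetilde Y)\big\rangle_0. \tag{4.7}$$

Define

$$T_N(z)=\mathcal T(z+x_1\cdot v),\qquad y_a=x_1\cdot a',\qquad S_N=\big(\langle m'\rangle_0,(\langle a'\cdot v\rangle_0)_{a\in\mathcal A}\big).$$

The function $T_N$ has values in $[-1,1]$ and derivative $\beta(1-T_N^2)$. So it is non-decreasing and $\beta$-Lipschitz. By eqs. (4.6) and (4.7), $\langle\tau_1\rangle=T_N(\langle m'\rangle_0)+o(1)$ in probability.

Along a further subsequence, $(S_N,(y_a)_a,T_N)$ converges in law, with locally uniform convergence in the last component. We denote the limit by $(S,(y_a)_a,T)$ and write $S=(\bar m,(s_a)_a)$. Then $\bar m\ge r$, and $s_e\ge t$ by eq. (4.5). Since $S_N$ does not depend on $x_1$, eq. (4.3) and Lindeberg's theorem show that each $y_a$ is standard normal and independent of $S$.

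**Step 4: consistency equations.** By eq. (4.6), $S_N$ is within $o(1)$ of a variable which is invariant under permutations of the neurons. Multiply the identities

$$\langle m\rangle=\frac1N\sum_j\langle\tau_j\rangle,\qquad\langle a\cdot u\rangle=\frac1N\sum_j\langle\tau_j\rangle\,x_j\cdot a$$

by a bounded continuous function of that variable and take expectations. By exchangeability, each sum can be replaced by its first summand.

For a tree vector, Lemma 3.3(3) gives $x_1\cdot a=y_a+\sqrt\alpha\,b_1^a+o(1)$. All variables are bounded in $L^2$, so in the limit

$$\bar m=\mathbb E[T(\bar m)\mid S],\qquad s_e=\mathbb E[T(\bar m)y_e\mid S]+t,\qquad s_a=\mathbb E[T(\bar m)y_a\mid S]+\sqrt\alpha\,q_a. \tag{4.8}$$

Here $q_a=\bar m$ at the root. For the child of $\hat a$ that belongs to $\zeta$, we have $q_a=\mathbb E[T(\bar m)\zeta(y_{\hat a})\mid S]$. In all cases $q_a\le1$.

**Step 5: a shift identity.** We claim that for $a\in\mathcal A$, real $\kappa,z$, and continuous $\omega$ with compact support,

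$$\mathbb E\big[\omega(S,y_a)T(z)e^{\kappa y_a-\kappa^2/2}\big]=\mathbb E\big[\omega(S,y_a+\kappa)T(z+\kappa s_a)\big]. \tag{4.9}$$

For finite $N$, condition on $x_2,\dots,x_N$. Tilt the law of $x_1$ by $e^{\kappa y_a}/\prod_\mu\cosh(\kappa a'^\mu)$. By eq. (4.3) the product tends to $e^{\kappa^2/2}$.

The tilted vector $\tilde x$ has independent coordinates with means $\tanh(\kappa a'^\mu)$. Couple each coordinate monotonically with that of $x_1$. The differences are independent, with the same means and with variances at most $2|\kappa||a'|_\infty$. Hence

$$(\tilde x-x_1)\cdot p-\kappa\,a'\cdot p\to0$$

in conditional $L^2$, uniformly over vectors $p$ of bounded length.

The choice $p=a'$ shows that $y_a$ is shifted by $\kappa+o(1)$. The choice $p=v$, together with eqs. (4.6) and (4.7), shows that

$$\mathcal T(z+\tilde x\cdot v)=T_N\big(z+\kappa\langle a'\cdot v\rangle_0\big)+o(1)$$

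in probability. Here we use the Cauchy–Schwarz inequality and the bounded conditional exponential moments of $x_1\cdot v$ and $\tilde x\cdot v$. This proves eq. (4.9).

Now fix a value of $S$ outside a null set, and let $\Phi_a(z,y)=\mathbb E[T(z)\mid S,\,y_a=y]$. Equation (4.9) says that

$$\Phi_a(z,y+\kappa)=\Phi_a(z+\kappa s_a,y)\qquad\text{for almost every }y. \tag{4.10}$$

This holds first for rational $z,\kappa$, and then for all $z,\kappa$ by continuity in $L^1_{\mathrm{loc}}$.

The function $\Gamma(z)=\mathbb E[T(z)\mid S]$ does not depend on $a$. By eq. (4.10),

$$\Gamma(\bar m+\kappa s_a)=\mathbb E_g\big[\Phi_a(\bar m,g)\,e^{\kappa g-\kappa^2/2}\big].$$

The case $a=e$, where $s_e>0$, shows that $\chi=\Gamma'(\bar m)$ exists. Differentiation at $\kappa=0$ gives $\mathbb E[T(\bar m)y_a\mid S]=\chi s_a$ for every $a\in\mathcal A$. Thus eq. (4.8) becomes

$$(1-\chi)s_e=t,\qquad(1-\chi)s_a=\sqrt\alpha\,q_a. \tag{4.11}$$

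The first equation and $s_e>0$ give $\chi<1$.

**Step 6: growth of the correlations.** Let $a$ be a tree vector of depth less than $k$ with $q_a\ge r$. Then $s_a>0$ by eq. (4.11). Put $\theta=\bar m/s_a$ and $\Lambda=\Phi_a(0,\cdot)$.

By eq. (4.10), $\Phi_a(z,y)=\Lambda(y+z/s_a)$. Since $T$ is non-decreasing, $\Lambda$ has a non-decreasing version. Reversing $x_1$ changes the signs of $y_a$ and $T_N(0)$ and preserves $S_N$, so $\Lambda$ is odd. Moreover,

$$\mathbb E_g\Lambda(\theta+g)=\bar m,\qquad\mathbb E_g[g\Lambda(\theta+g)]=\chi s_a .$$

A bounded, odd, non-decreasing function is a positive mixture of the functions $\operatorname{sgn}(\cdot)\mathbb 1_{\{|\cdot|>z\}}$, $z\ge0$. Therefore eqs. (4.11) and (4.1) give

$$\sqrt\alpha\,q_a=\mathbb E_g\big[(\tfrac1\theta-g)\Lambda(\theta+g)\big]\le c_*\,\mathbb E_g|\Lambda(\theta+g)| .$$

Choose $\zeta$ for this $\theta$ according to eq. (4.2). The corresponding child $a^+$ of $a$ satisfies

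$$q_{a^+}=\mathbb E_g[\Lambda(\theta+g)\zeta(g)]\ge\mathbb E_g|\Lambda(\theta+g)|-\eta r\ge(1+\eta)\,q_a .$$

At the root, $q_a=\bar m\ge r$. After $k$ steps we reach a vector with $q_a\ge r(1+\eta)^k>1$. This is a contradiction. □

## 5. Conclusions about the upper bounds

Theorem 2.2 shows that a single neuron with small $W_i$ is a true bottleneck, even if errors are allowed. Parts (1) and (2) require no regularity. They therefore apply to every realization of a Galton–Watson tree.

On the planar torus with weights $\mathrm{dist}(i,j)^{-\varphi}$, the values of $W_i$ are computed in [Upg19, Theorem 4.3]. For a fixed error probability $\rho<1/4$ they yield the following bounds.

| | $0<\varphi<1$ | $\varphi=1$ | $1<\varphi<2$ | $\varphi=2$ | $\varphi>2$ |
|---|---|---|---|---|---|
| $M\le$ | $CN$ | $CN/\log N$ | $CN^{2-\varphi}$ | $C(\log N)^2$ | $C$ |

For $\varphi\le2$, these bounds exceed Upgang's lower bounds for a perfect retrieval by a factor of order $\log N$. For $\varphi<1$, Theorem 3.4 adds that no positive overlap survives if $M/N\to\alpha>1$.

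Three limitations remain.

- We do not claim that the constant $3$ in Theorem 3.4 is optimal. The prediction of [WS91] suggests that the best constant valid for all graphs is $1$.
- Theorem 4.1 is within $0.002$ of the predicted capacity, but we prove no matching lower bound.
- Our results concern Gibbs states and extensive barriers in the overlap. They do not exclude configurations with positive overlap which are only stable under single spin flips. Such configurations are expected to exist beyond the capacity [Gar86].

## A. Appendix

### A.1. Standard inequalities

**Lemma A.1**

(1) Let $X$ be a function of independent signs, and let $X^{(k)}$ be its value after the $k$-th sign is flipped. If $|X-X^{(k)}|\le b$ and $V=\sum_k(X-X^{(k)})_+^2$, then $\|X-\mathbb EX\|_4\le C(\|V\|_2^{1/2}+b)$.

(2) The operator norm of a $k\times n$ matrix of independent signs exceeds $C(\sqrt k+\sqrt n+s)$ with probability at most $2e^{-s^2}$.

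(3) Under eq. (1.2), $\|U_i\|_p\le C_p$ for all $p<\infty$, and $\max_\sigma|H(\sigma)|\le CN$ with probability tending to one.

*Proof.* Statement (1) follows from Theorems 2 and 4 in [BBLM05], and (2) is Theorem 4.4.5 in [Ver18].

For (3), write $U_i=\sup_{|z|=1}\sum_jw_{ij}|x_j\cdot z|$ and note that $\mathbb E|x_j\cdot z|\le1$. Symmetrization and the contraction principle [LT91, Theorem 4.12] give

$$\|U_i\|_p\le d_i+4\Big\|\sum_jw_{ij}x_j\Big\|_p\le d_i+C_p\Big(n\sum_jw_{ij}^2\Big)^{1/2}.$$

For fixed $\sigma$, $H(\sigma)$ is a centred quadratic form in the patterns. Its matrix has operator norm at most $1$ and squared Hilbert–Schmidt norm at most $C_0N$. The Hanson–Wright inequality [Ver18, Theorem 6.2.1] gives $\mathbb P(|H(\sigma)|>CN)\le2e^{-N}$ for large $C$. A union bound over $\sigma$ completes the proof. □

### A.2. The constant $c_*$

**Lemma A.2**
We have $c_*\le0.374$, and hence $c_*^2<0.14$.

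*Proof.* Let $c=0.374$ and let $\gamma$ be the standard normal density. For $x\ge0$ put

$$p(x)=\gamma(x-\theta)+\gamma(x+\theta)=2\gamma(\theta)e^{-x^2/2}\cosh\theta x,\qquad\psi(x)=(\theta+\theta^{-1})\tanh\theta x-x .$$

The conditional expectation in eq. (4.1) equals $\int_z^\infty\psi p\,\big/\int_z^\infty p$. So we have to show that $\int_z^\infty(\psi-c)p\le0$ for all $z\geq 0$.

The function $\psi$ is concave, vanishes at $0$, and is maximal at $\operatorname{arsinh}(\theta)/\theta\le1$. If $\psi\le c$ everywhere, we are done. Otherwise let $x_0\le1$ be the first point with $\psi(x_0)=c$.

As a function of $z$, the integral increases up to $x_0$, then decreases, and then increases to its limit $0$. It therefore suffices to consider $z=x_0$. By concavity, $c-\psi(x)\le c(1-x/x_0)$ on $[0,x_0]$. Hence it is enough to verify

$$c_0(\theta)\le c\,(1-\kappa),\qquad\text{where}\quad c_0(\theta)=\int_0^\infty\psi p=\frac1\theta\int_{-\theta}^\theta x^2\gamma(x)\,dx,\quad\kappa=\frac{x_0}2\max_{[0,x_0]}p. \tag{A.1}$$

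The function $\theta^2c_0'(\theta)$ vanishes at $0$ and has derivative $2\theta^2\gamma(\theta)(2-\theta^2)$. It lies in $(0,0.007)$ at $\theta=2.13$ and is negative at $\theta=2.14$. So $c_0$ increases on $(0,2.13]$. Since $c_0(2.13)<0.37136$, its maximum is below $0.3714$.

For $\theta\le1$ we use $x_0\le1$ and $p\le0.8$. Now let $\theta\ge\theta_0\ge1$, and let $x_1\le1$ be a point with $\psi(x_1)\ge c$ at $\theta=\theta_0$. In this range $\psi(x_1)$ increases with $\theta$, while $\gamma(\theta)\cosh\theta x_1$ decreases. Hence $x_0\le x_1$ and $\kappa\le x_1\gamma(\theta_0)\cosh\theta_0x_1$. Taking $\theta_0$ to be the left endpoint of each interval gives the following table.

| $\theta$ | $x_1$ | $\psi(x_1)\ge$ | $\kappa\le$ | $c(1-\kappa)\ge$ | $c_0(\theta)\le$ |
|---|---|---|---|---|---|
| $(0,1]$ | – | – | 0.4 | 0.224 | 0.199 |
| $[1,1.4]$ | 0.5 | 0.42 | 0.137 | 0.322 | 0.300 |
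| $[1.4,1.8]$ | 0.25 | 0.46 | 0.040 | 0.359 | 0.358 |
| $[1.8,2]$ | 0.125 | 0.39 | 0.011 | 0.3698 | 0.3693 |
| $[2,\infty)$ | 0.1 | 0.39 | 0.006 | 0.3717 | 0.3714 |

Equation (A.1) holds in every row. □
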